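# A characterization of joint computation costs with applications to feature selection

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine which set functions can be the cost of computing the subsets of a collection of features. Because features share intermediate results, this cost is often modeled as a submodular function. The true cost is always monotone and subadditive, and we show that, up to scaling and an arbitrarily small error, it satisfies no other constraint. This was known for decision trees. We prove it unconditionally for circuit size, in two settings: real circuits with arithmetic and comparison gates that must be correct on every input, and Boolean circuits that must be accurate on a data distribution. The main tool is a lifting theorem that converts decision tree depth into a number of arithmetic operations, with leading constant one. We also show that the best submodular model of the cost of $n$ features can be wrong by a factor of $(1/2-o(1))\sqrt n$, and is never wrong by more than $2\sqrt n$.

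## 1 Introduction

Submodularity enters cost-sensitive feature selection twice. Narasimhan and Bilmes [14] trade the entropy of a set of features against the cost of computing it, and treat the result as a difference of submodular functions. The submodularity of entropy is a theorem. The submodularity of the cost is a modeling assumption, which they motivate by the reuse of one FFT for many spectral features. Iyer and Bilmes [13] make the same assumption and propose concrete cost models. Sharing work, however, only shows that the cost is subadditive. It is natural to ask whether the cost of the *best* program for each subset has any further structure.

The closest earlier result is due to Drucker [6]. He showed that every monotone subadditive function is, approximately and up to scaling, the joint decision tree depth of some Boolean functions. He also posed a direct sum conjecture as a route to other models. A decision tree pays only for reading its input, and his savings come from leaving most of the input unread. A circuit, such as an FFT, cannot save in this way. It must be wired to every input that matters, and the number of such inputs is a submodular function of the set of features. For circuits, one needs lower bounds that far exceed the number of inputs and that are correct in the leading constant.

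Lower bounds for real computation go back to the degree bound of Strassen [16], which was combined with derivatives in [4] and adapted to programs that branch in [5]. Leading terms at infinitesimally perturbed inputs were used in [10, 11]. Theorems that lift decision tree bounds to a stronger model are familiar from communication complexity [9, 15]. For Boolean circuits, Hirahara [12] proved that minimizing circuits for partial functions is NP-hard, by masking secret shares with random tables and using Uhlig's mass production theorem [17]. We use ideas from all of these papers.

There is also work on approximating set functions by simple submodular ones. The ellipsoidal approach of Goemans, Harvey, Iwata and Mirrokni [8] was extended to subadditive functions in [2, 3], where it gives a factor of $\sqrt n$ up to logarithms.

In this paper, we show that monotonicity and subadditivity are the only constraints on joint circuit size. Theorem 3 proves this for real circuits, by way of a tight lifting theorem (Theorem 5). Theorem 8 proves it for Boolean circuits on a data distribution, even when errors are allowed. To our knowledge, these are the first such characterizations for circuit size. Finally, we show that the worst-case distance from a computation cost to the submodular functions is $\Theta(\sqrt n)$, with no logarithmic factor.

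## 2 Preliminaries

Throughout, $V$ is a set of $n$ feature indices, and logarithms are to base 2. A function $h:2^V\to\mathbb R$ is submodular if $h(A)+h(B)\ge h(A\cup B)+h(A\cap B)$ for all $A,B\subseteq V$. The following term is adapted from [6].

**Definition 1.** *A function $c:2^V\to\mathbb R$ is economic if $c(\emptyset)=0$ and, for all $A,B\subseteq V$,*
$$c(A)\le c(A\cup B)\le c(A)+c(B).$$

In particular, if $c$ is economic and the sets $T_1,\dots,T_k$ cover $S$, then $\sum_j c(T_j)\ge c(S)$.

### 2.1 The cost of a set of features

A *real circuit* is a sequence of nodes, each of which is an input, a real constant or a gate. A gate applies one of $+,-,\times,\div$ to two earlier nodes, or applies the comparison $\theta$ to one earlier node. Here $\theta(u)=1$ if $u>0$, and $\theta(u)=0$ otherwise. No input may cause a division by zero.

Given features $F_i:\mathbb R^m\to\mathbb R$ for $i\in V$, let $\operatorname{cost}(S)$ be the least number of gates in a circuit that has, for each $i\in S$, a node equal to $F_i$ on all of $\mathbb R^m$.

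**Lemma 2.** *The function $\operatorname{cost}$ is economic. If one circuit for all the features is fixed, then the number of its gates needed to evaluate $S$ is a submodular function of $S$.*

*Proof.* A circuit for $A\cup B$ is a circuit for $A$, and circuits for $A$ and $B$ can be concatenated. In a fixed circuit, let $G_i$ be the set of gates used to evaluate $F_i$. Then $S\mapsto|\bigcup_{i\in S}G_i|$ is a coverage function, and so is submodular. □

So the submodular model is exact when we only prune a given program. It can fail once we may choose the program. Suppose that $x_1,x_2,x_3$ are the energies in three frequency bins, and that the features are the band energies
$$F_1=x_1+x_2,\qquad F_2=x_2+x_3,\qquad F_3=x_1+x_2+x_3.$$
Each feature needs a gate of its own, and $F_3$ needs two gates because it depends on three inputs. This gives Table 1. The feature $F_2$ is free given $F_3$, but it is not free given both $F_1$ and $F_3$.

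| $S$ | $\{1\}$ | $\{2\}$ | $\{3\}$ | $\{1,2\}$ | $\{1,3\}$ | $\{2,3\}$ | $\{1,2,3\}$ |
|---|---|---|---|---|---|---|---|
| $\operatorname{cost}(S)$ | 1 | 1 | 2 | 2 | 2 | 2 | 3 |

Table 1: A cost that is not submodular

One might hope that such effects are negligible for expensive features. Our main result shows that they are not.

**Theorem 3.** *A function $c:2^V\to\mathbb R$ is economic if and only if, for every $\epsilon>0$, there are $\lambda>0$, an integer $m$ and features $F_i:\mathbb R^m\to\{0,1\}$ such that*
$$|\operatorname{cost}(S)-\lambda c(S)|\le\epsilon\lambda\qquad\text{for every }S\subseteq V.$$

The proof is completed at the end of Section 3.

### 2.2 Decision trees

For a function $f$ on $\{0,1\}^d$, let $D(f)$ be the least depth of a deterministic decision tree that computes $f$ by reading one bit at a time. We write $f_S=(f_i)_{i\in S}$. The next result is Drucker's [6]. We include a short version of his argument, phrased with the cheat sheets of [1].

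**Proposition 4.** *If $c$ is economic and $\epsilon>0$, then there are $\lambda>0$, an integer $d$ and functions $f_i:\{0,1\}^d\to\{0,1\}$ with $|D(f_S)-\lambda c(S)|\le\epsilon\lambda$ for every $S\subseteq V$.*

*Proof.* Let $r$ be large, $k=\lceil\log^2 r\rceil$ and $\lambda=kr^2$. Implied constants may depend on $c$ and $n$.

A *lock* is an $r\times r$ matrix of input bits. Its value is 1 if some row consists of ones, and 0 otherwise. Either value has a *certificate* of $r$ entries: a row of ones, or one zero from every row.

Give each nonempty $T\subseteq V$ its own $k_T=\lceil kc(T)\rceil$ locks. Their values form an address $a_T\in\{0,1\}^{k_T}$. Give $T$ also a table of further input bits, with one cell for each possible address. A cell holds a flag bit and, for every lock in the entire construction, a list of $r$ positions. The cell is *valid* if the flag is 1 and every list is a certificate for its lock. Validity can be checked by reading $O(kr\log r)$ bits. Define $f_i=1$ if and only if cell $a_T$ of table $T$ is valid for every $T\ni i$.

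For nonempty $S$, Algorithm 1 computes $f_S$. Therefore
$$q:=D(f_S)\le k_Sr^2+O(kr\log r)=\lambda c(S)+o(\lambda).$$

---
**Algorithm 1:** evaluateFeatures

**Data**: A nonempty set $S\subseteq V$
**Result**: The values $f_i$ for $i\in S$

1. Read all the locks of $S$, and obtain $a_S$.
2. If cell $a_S$ of table $S$ is not valid, return 0 for every $i\in S$.
3. Otherwise, obtain every address $a_T$ from the certificates just checked.
4. Check cell $a_T$ of every table $T$, and return the values $f_i$.

---

For the lower bound, run an optimal tree against the following adversary. Every table bit is answered 0. A lock bit is answered 1, unless it is the last unread bit in its row, in which case it is answered 0. Until a lock has been read completely, both of its values remain possible. When the tree stops, let $u_T$ be the number of locks of $T$ that have not been read completely. Call $T$ *opened* if $2^{u_T}\le q$.

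Suppose that some $i\in S$ lies in no opened set. Then every $T\ni i$ has more than $q$ possible addresses, and so has one whose cell is untouched. Complete the locks so that all these addresses occur. Setting all table bits to 0 gives $f_i=0$, while filling these cells with valid contents gives $f_i=1$. Both inputs agree with the answers given, which is a contradiction. Therefore the opened sets cover $S$, and
$$q\ \ge\ r^2\sum_{T\text{ opened}}(k_T-\log q)\ \ge\ \lambda c(S)-2^nr^2\log q.$$
Since $\log q=O(\log r)=o(k)$, the last term is $o(\lambda)$. □

## 3 From decision trees to circuits

In this section, we make each bit so expensive to obtain that the work of wiring and selecting inputs becomes negligible. Let $f:\{0,1\}^d\to\{0,1\}^k$, let $L\ge1$ be an integer, and put $N=2^L$. The *lift* of $f$ is the function on $\mathbb R^{2d}$ given by
$$f^{L}(x,y)=f\big(\theta(y_1-x_1^N),\dots,\theta(y_d-x_d^N)\big).$$

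One bit can be obtained with $L$ squarings. A program can also do other things for this price. For example, it can compare $y_1y_2$ with $(x_1x_2)^N$, which mixes two of the bits. We must show that nothing of this kind helps.

We prove the lower bound in a stronger model. A *computation tree* is a finite tree whose leaves are labeled by outputs. Each internal node either performs an arithmetic operation on inputs, constants and earlier values, or branches on whether one of these is positive. Again, no input may cause a division by zero. A circuit with outputs in $\{0,1\}$ becomes a computation tree if we branch at each comparison gate and on each output. This adds no multiplications or divisions to any path.

**Theorem 5.** *Let $D=D(f)$.*

1. *The lift $f^L$ has a real circuit with $DL+O(1)$ gates, where the constant depends only on $f$.*
2. *If a computation tree computes $f^L$ with at most $t$ multiplications and divisions on every path, then*
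$$t\ \ge\ D\,\big(L-\log(t+1)\big).$$

*Consequently, the least size of a real circuit for $f^L$ is within $O(\log L)$ of $DL$.*

*Proof of part 1.* We simulate an optimal decision tree in $D$ stages. In each stage, we use the previous answers to compute indicators $s_1,\dots,s_d\in\{0,1\}$ of the next bit to be read. We then compute
$$\theta\Big(\sum_js_jy_j-\Big(\sum_js_jx_j\Big)^N\Big),$$
using $L$ squarings. The indicators and the outputs are Boolean functions of at most $D$ answers, and so are given by polynomials that do not depend on $L$. □

For part 2, assume that $D\ge1$. We first turn the computation tree into a decision tree. We then show that each bit read along a path multiplies the number of solutions of a certain system of equations by $N$.

### 3.1 Extracting a decision tree

We ignore nodes that no input reaches. By induction along a path, the value at each remaining node is given by a rational function of $(x,y)$ that is defined at every input reaching that node. In particular, no divisor is the zero function.

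Change variables by $e_j=y_j-x_j^N$, and fix positive reals $\omega_1,\dots,\omega_d$ that are linearly independent over $\mathbb Q$. A nonzero polynomial $P=\sum_\beta P_\beta(x)e^\beta$ has a unique nonzero term minimizing $\omega\cdot\beta$, which we call its leading term.

Write each nonzero function tested in the tree as $p=P/Q$, with leading terms $P_\beta(x)e^\beta$ and $Q_\gamma(x)e^\gamma$. Put
$$a_p=P_\beta/Q_\gamma,\qquad \alpha(p)=\beta-\gamma\in\mathbb Z^d.$$
Let $W(x)$ be the product of all the leading coefficients $P_\beta$ and $Q_\gamma$. A nonzero complex polynomial cannot vanish on an open subset of $\mathbb R^d$. So we can choose $\xi\in(0,\infty)^d$ such that
$$W(\zeta_1\xi_1,\dots,\zeta_d\xi_d)\ne0\quad\text{whenever }\zeta_1^N=\dots=\zeta_d^N=1,\ \zeta\in\mathbb C^d.\tag{1}$$

Now substitute $e_j=\delta^{\omega_j}u_j$, where $\delta>0$. As $\delta\to0$,
$$\tilde p(x,u):=\delta^{-\omega\cdot\alpha(p)}\,p\ \longrightarrow\ a_p(x)\,u^{\alpha(p)}.\tag{2}$$
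Indeed, the coefficients of the polynomials $\delta^{-\omega\cdot\beta}P$ and $\delta^{-\omega\cdot\gamma}Q$ in $(x,u)$ converge to those of $P_\beta u^\beta$ and $Q_\gamma u^\gamma$. The convergence in (2) is therefore uniform, with all derivatives, on compact subsets of
$$U=\{(x,u)\in\mathbb C^{2d}: W(x)\ne0,\ u_1\cdots u_d\ne0\}.$$

**Lemma 6.** *There are a path in the tree and a set $J$ of $D$ indices such that, for each $j\in J$, some nonzero function $p_j$ tested on this path has $\alpha(p_j)_j\ne0$.*

*Proof.* For $b\in\{0,1\}^d$, let $v_b$ be the real input with $x=\xi$ and $u_j=2b_j-1$. Then $f^L(v_b)=f(b)$. There are finitely many tests and finitely many $b$. So by (2), for all sufficiently small $\delta$,
$$\operatorname{sign}p(v_b)=\operatorname{sign}a_p(\xi)\cdot\prod_j(2b_j-1)^{\alpha(p)_j}$$
for every $b$ and every nonzero tested function $p$.

This gives a decision tree for $f$. We follow the computation on $v_b$, and at a test of $p$ we read the unread bits $b_j$ with $\alpha(p)_j\ne0$. These bits, with those already read, determine the branch. A test of the zero function needs no bits. On some input this decision tree reads at least $D$ distinct bits, and we take $J$ to be $D$ of their indices. □

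### 3.2 Counting solutions

Fix the path, the set $J$ and the functions $p_j$ given by Lemma 6, and write $\alpha_j=\alpha(p_j)_j$. These exponents may be exponentially large, and one test may involve many indices. A logarithmic derivative deals with both difficulties. For $j\in J$, let
$$h_j=\frac{p_j}{\partial p_j/\partial y_j}.$$
With $x$ held fixed, $\partial/\partial u_j=\delta^{\omega_j}\,\partial/\partial y_j$. Since $\alpha_j\neq0$, (2) shows that the denominator is not the zero function, and that
$$\alpha_j\delta^{-\omega_j}h_j=\alpha_j\frac{\tilde p_j}{\partial\tilde p_j/\partial u_j}\ \longrightarrow\ u_j\tag{3}$$
uniformly, with all derivatives, on compact subsets of $U$. Consider the rational map from $\mathbb C^{2d}$ to itself given by
$$\Phi(x,y)=\big((h_j)_{j\in J},\ (x_j)_{j\notin J},\ y\big).$$

**Lemma 7.** *There are $N^D$ distinct points at which $\Phi$ takes the same value. At each of them, the functions $p_j$ and $\partial p_j/\partial y_j$ are holomorphic and nonzero, and $\Phi$ has an invertible Jacobian.*

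*Proof.* Set $y_j=\xi_j^N+\delta^{\omega_j}$ for all $j$. For $j\notin J$, set $x_j=\xi_j$, so that $u_j=1$. For $j\in J$, choose an $N$th root of unity $\zeta_j$, and parametrize $x_j$ by
$$x_j=\zeta_j\big(\xi_j^N+\delta^{\omega_j}(1-u_j)\big)^{1/N},\qquad|u_j-1|\le\tfrac12,$$
using the principal root. This agrees with $y_j-x_j^N=\delta^{\omega_j}u_j$. As $\delta\to0$, we have $x_j\to\zeta_j\xi_j$ and $dx_j/du_j\to0$ uniformly. By (1), the points $(x,u)$ eventually lie in a fixed compact subset of $U$.

By (3), the map $\Psi:u_J\mapsto(\alpha_j\delta^{-\omega_j}h_j)_{j\in J}$ converges in $C^1$ to the identity on this polydisc. For small $\delta$, the map $u_J\mapsto u_J-\Psi(u_J)+\mathbf 1$ is therefore a contraction of the polydisc into its interior. At its fixed point, $\Psi=\mathbf1$ and the Jacobian of $\Psi$ is invertible. It follows that $(\partial h_j/\partial x_l)_{j,l\in J}$ is invertible there, and hence so is the Jacobian of $\Phi$. The assertions about $p_j$ and $\partial p_j/\partial y_j$ follow from (2).

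At this point $h_j=\delta^{\omega_j}/\alpha_j$, which does not depend on the roots of unity. Take $\delta$ small enough for all $N^D$ choices of roots. The resulting points are distinct, because $x_j$ is close to $\zeta_j\xi_j$. □

*Proof of part 2 of Theorem 5.* We use Bézout's inequality [7]: a system of $M$ polynomial equations in $M$ complex unknowns, of degrees at most $d_1,\dots,d_M\ge1$, has at most $d_1\cdots d_M$ isolated solutions.

We first move away from the poles of intermediate values. By Lemma 7, on some open ball $\Phi$ has $N^D$ local inverses with disjoint ranges, and on these ranges every $\partial p_j/\partial y_j$ is holomorphic and nonzero. The numerators and denominators of the nonzero values on our path vanish only on a set $H$ of measure zero. So we can choose $\eta$ in the ball such that none of these $N^D$ preimages of $\eta$ lies in $H$.

Let $s\le t$ be the number of multiplications and divisions on the path, and introduce unknowns $g_1,\dots,g_s$ for their results. Every value on the path, including each $p_j$, is an affine function of $(x,y,g)$. The $l$th operation is described by an equation $E_l=0$, where
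$$E_l=g_l-A_lB_l\qquad\text{or}\qquad E_l=g_lB_l-A_l,$$
and $A_l,B_l$ are affine in $x,y,g_1,\dots,g_{l-1}$.

The matrix $(\partial E_l/\partial g_{l'})$ is triangular, and each diagonal entry is 1 or a divisor. So its determinant $\Delta$ is nonzero at the computed values whenever $(x,y)\notin H$. All first derivatives of the $E_l$ are affine. By implicit differentiation and Cramer's rule, $\Delta$ and each $\Delta\cdot\partial g_l/\partial y_j$ are given by polynomials of degree at most $s$ in $(x,y,g)$. Hence
$$\partial p_j/\partial y_j=R_j/\Delta,$$
where $R_j$ is a polynomial of degree at most $s$ in $(x,y,g)$.

Now consider the following system in the $2d+s$ unknowns $(x,y,g)$:

1. the $s$ equations $E_l=0$, of degree at most 2;
2. the $D$ equations $p_j\Delta-\eta_jR_j=0$, of degree at most $s+1$, where $\eta_j$ is the coordinate of $\eta$ corresponding to $h_j$;
3. the $2d-D$ linear equations that set $(x_j)_{j\notin J}$ and $y$ equal to the remaining coordinates of $\eta$.

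Each of the $N^D$ preimages of $\eta$, together with its computed values $g$, is a solution. Near this solution, the first group of equations determines $g$ as a function of $(x,y)$, by the implicit function theorem. The other two groups are then equivalent to $\Phi(x,y)=\eta$. Since $\Phi$ is locally injective, the solution is isolated. Therefore
$$N^D\le2^s(s+1)^D\le2^t(t+1)^D.$$
Taking logarithms proves part 2. The last assertion of the theorem follows by applying part 2 to a smallest circuit, whose size is $O(L)$ by part 1. □

*Proof of Theorem 3.* A limit of economic functions is economic, so the stated approximation property implies that $c$ is economic.

Conversely, let $c$ be economic. Apply Proposition 4 with $\epsilon/2$ to obtain functions $f_i$ and a scale $\lambda_0$, and put $F_i=f_i^L$. By Theorem 5, $\operatorname{cost}(S)/L\to D(f_S)$ for each of the finitely many sets $S$. Take $L$ large and $\lambda=\lambda_0L$. □

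The information in the features puts no constraint on their cost either. Add a new input $z_i$ for each $i$, and replace $F_i$ by the exclusive or of $F_i$ and $\theta(z_i)$. This raises each cost by $O(n)$, which is negligible for large $L$. It cannot lower a cost, as we see by setting $z=0$. The features now take every value in $\{0,1\}^V$, so a suitable data distribution gives them any prescribed joint law with the class variable.

## 4 Boolean circuits and inexact features

Theorem 3 uses exact real arithmetic and requires correctness on every input. In pattern classification, precision is finite, and a feature only needs to be right on most of the data. In this section, we show that the characterization holds in that setting too. The construction follows the masking idea of [12]. Our task is to obtain the leading constant for all subsets at once.

A *Boolean circuit* may use any gates with two inputs. We use Uhlig's theorem [17] (see also [18, Chapter 10]): for fixed $q$, any Boolean function of $m$ variables can be evaluated at $q$ separate arguments by a single circuit with $(1+o(1))2^m/m$ gates. The $o(1)$ term does not depend on the function.

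**Theorem 8.** *Let $c$ be economic and $0<\epsilon<1/2$. There are $\lambda>0$, a distribution $\mu$ on bit strings of a fixed length, and Boolean features $F_i$ such that, for every nonempty $S\subseteq V$:*

1. *Some circuit with at most $(c(S)+\epsilon)\lambda$ gates computes all the features in $S$ on the entire support of $\mu$.*
2. *In every circuit with at most $(c(S)-\epsilon)\lambda$ gates and one output for each $i\in S$, some output agrees with its feature with probability less than $1/2+\epsilon$ under $\mu$.*

*Proof.* We may assume that $c$ takes positive integer values on nonempty sets. Otherwise, we use the economic function equal to $\lceil Mc(S)\rceil+1$ on nonempty sets, where $M\ge3/\epsilon$, and multiply the resulting scale by $M$.

Let $p$ be the number of pairs $(i,T)$ with $i\in T\subseteq V$, and let $H_2$ be the binary entropy function. Choose $\eta\in(0,1)$ and then an integer $\ell$ such that
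$$H_2(\eta/2)\,c(V)\le\epsilon/2,\qquad 2^p(1-\eta)^\ell\le3\epsilon^2.$$
These stay fixed as $m\to\infty$. Put $\lambda=2^m/m$, and write bits as signs.

A *key* $K$ consists of a table $K_T$ of $c(T)2^m$ signs for each nonempty $T$. We view $K_T$ as $c(T)$ Boolean functions of $m$ variables. For a tuple $z$ of $\ell$ positions, let $K_T[z]$ be the product of the entries at these positions.

To sample from $\mu_K$, choose $b\in\{\pm1\}^V$ uniformly, and choose an independent uniform tuple $z_{i,T}$ for each pair $(i,T)$. The data point consists of all the tuples and all the signs
$$\sigma_{i,T}=b_i\,K_T[z_{i,T}].$$
It has $O(m)$ bits. The feature $F_i$ is $b_i$, which is determined by the data point once $K$ is fixed. Off the support, we define it arbitrarily.

To compute the features in $S$, we evaluate $K_S$ at $\ell|S|$ positions and use $b_i=\sigma_{i,S}K_S[z_{i,S}]$. By Uhlig's theorem this takes at most $(c(S)+o(1))\lambda$ gates. So part 1 holds for every key when $m$ is large.

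We show that part 2 holds for a random key. Fix $S$ and a circuit with outputs $\phi_i$. Say that the circuit *serves* $K$ if $\mathbb E_{\mu_K}[\phi_ib_i]\ge2\epsilon$ for all $i\in S$. For two keys $K,K'$, let $\rho_T$ be the average of the entrywise product of $K_T$ and $K'_T$. Say that the keys are *separated at $i$* if $|\rho_T|\le1-\eta$ for every $T\ni i$.

Suppose that $R$ served keys are pairwise separated at the same $i\in S$. Use the inner product $\langle\phi,\psi\rangle=\mathbb E_z\sum_\sigma\phi(z,\sigma)\psi(z,\sigma)$, and define
$$\psi_K(z,\sigma)=\mathbb E_b\big[\,b_i\cdot\mathbf 1\{\sigma_{j,T}=b_jK_T[z_{j,T}]\text{ for all }(j,T)\}\,\big].$$
Then $\|\phi_i\|^2=2^p$, $\|\psi_K\|^2\le1$, and $\langle\phi_i,\psi_K\rangle\ge2\epsilon$ for each served key. Writing $\beta_j=b_jb_j'$ for two independent copies of $b$, we get
$$\langle\psi_K,\psi_{K'}\rangle=\mathbb E_\beta\Big[\beta_i\prod_{j\in V}\prod_{T\ni j}\frac{1+\beta_j\rho_T^\ell}{2}\Big].$$
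The expectation factors over $j$, and the factors with $j\ne i$ lie in $[0,1]$. When we expand the factor for $i$, only products of an odd number of the $\rho_T^\ell$ survive, and their coefficients are positive and sum to $1/2$. So for keys separated at $i$, the inner product is at most $(1-\eta)^\ell$. Applying the Cauchy–Schwarz inequality to $\phi_i$ and the sum of the $R$ functions $\psi_K$ gives
$$4\epsilon^2R^2\le2^p\big(R+R^2(1-\eta)^\ell\big)\le2^pR+3\epsilon^2R^2.$$
Hence $R\le2^p/\epsilon^2$.

Now take a maximal family of served keys in which every pair is separated at some $i\in S$, and color each pair by such an $i$. By Ramsey's theorem, the size of this family is bounded independently of $m$ and of the circuit. By maximality, for every served key $K$ there is a member $K'$ from which it is not separated at any $i\in S$. This means that the sets $T$ with $|\rho_T|>1-\eta$ cover $S$.

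For a fixed $K'$ and a uniform $K$, the events $|\rho_T|>1-\eta$ are independent. By the entropy bound on Hamming balls, each has probability at most $2\cdot2^{-(1-H_2(\eta/2))c(T)2^m}$. Every cover of $S$ has $\sum_T c(T)\ge c(S)$. Summing over the members of the family and over the covers, we find that our circuit serves a uniform key with probability
$$O\big(2^{-(c(S)-\epsilon/2)2^m}\big).$$

It remains to count circuits. Let $s=\lfloor(c(S)-\epsilon)\lambda\rfloor$, and let $d=O(m)$ be the number of inputs. We may assume that no two gates compute the same function, so that different numberings of the gates give different descriptions. Hence circuits with at most $s$ gates compute at most
$$(s+1)(s+d)^n\,\frac{(16(s+d)^2)^s}{s!}\le2^{(c(S)-\epsilon+o(1))2^m}$$
different tuples of outputs. The probability that any of them serves a uniform key therefore tends to 0. There are finitely many sets $S$, so for large $m$ one key $K$ works for all of them. Take $\mu=\mu_K$. □

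## 5 Submodular models of the cost

When the submodular-supermodular procedure [14] is used for feature selection, it replaces the information term by a modular bound and relies on the cost being submodular to solve the resulting problem. By Theorems 3 and 8, the true cost must in general be replaced by a model. In this section, we determine how accurate such a model can be. For a vector $w$, we write $w(S)=\sum_{i\in S}w_i$.

The weights in the next proof come from the ellipsoidal approach of [2, 3, 8]. We avoid a logarithmic loss by running the greedy covering argument with these same weights.

**Theorem 9.** *For every economic $c$ there is $w\in\mathbb R^V_{\ge0}$ such that the submodular function $h(S)=\sqrt{w(S)}$ satisfies*
$$h(S)\le c(S)\le2\sqrt n\,h(S)\qquad\text{for every }S\subseteq V.$$

*Proof.* An element with $c(\{i\})=0$ never changes the value of $c$, so we give it weight 0 and discard it. Let
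$$P=\{y\ge0: y(T)\le c(T)\text{ for all }T\}.$$
Let $w$ maximize $\prod_iw_i$ over the convex hull of $\{(y_i^2)_{i\in V}:y\in P\}$. Since $P$ contains a positive multiple of every unit vector, all the $w_i$ are positive.

For $y\in P$ we have $\sum_{i\in S}y_i^2\le y(S)^2\le c(S)^2$. Therefore $w(S)\le c(S)^2$, which is the first inequality.

The optimality of $w$ gives $\sum_iy_i^2/w_i\le n$ for all $y\in P$. So $y(S)\le\sqrt{n\,w(S)}$ by the Cauchy–Schwarz inequality. Let $S$ be nonempty. By linear programming duality, there are $\pi_T\ge0$ with
$$\sum_{T\ni i}\pi_T\ge1\quad(i\in S),\qquad\sum_T\pi_Tc(T)\le\sqrt{n\,w(S)}.$$
Since $\sum_T\pi_Tw(T\cap S)\ge w(S)$, some $T$ that meets $S$ has $c(T)\le w(T\cap S)\sqrt{n/w(S)}$. Put $a=w(S)$ and $b=w(S\setminus T)$. By induction on $|S|$,
$$c(S)\le c(T)+c(S\setminus T)\le\sqrt n\Big(\frac{a-b}{\sqrt a}+2\sqrt b\Big)\le2\sqrt{na}.$$
The last step is equivalent to $(\sqrt a-\sqrt b)^2\ge0$. □

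For the lower bound, we use the maximum of the counts in disjoint blocks, which is a known example of a function far from submodular [2]. Theorem 3 already realizes it as a cost. A direct construction shows that features of polynomial cost suffice.

**Proposition 10.** *For $n=k^2$, there are $n$ features on $\mathbb R^{3k}$ with $\operatorname{cost}(V)=O(n^{5/2})$ such that, if $h$ is submodular, $\gamma\ge1$ and $h\le\operatorname{cost}\le\gamma h$, then $\gamma\ge(1/2-o(1))\sqrt n$.*

*Proof.* Let $V=\{1,\dots,k\}^2$, with blocks $B_j=\{j\}\times\{1,\dots,k\}$, and let $c(S)=\max_j|S\cap B_j|$. Take $L=n^2$ and $N=2^L$. The input is $(x,y,z)\in\mathbb R^{3k}$. Let $s_j$ indicate that $z_j$ is the first positive coordinate of $z$, and define
$$F_{(j,i)}=s_j\,\theta(y_i-x_i^N).$$

To compute $S$, we use $c(S)$ chains of $L$ squarings. The $a$th chain uses the indicators $s_j$ to select the pair $(x_i,y_i)$ of the $a$th element of $S$ in the active block, if there is one. This takes $c(S)L+O(n)$ gates in all.

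Conversely, fix $z$ so that a block attaining $c(S)$ is active. The features of $S$ in this block become the lift of the identity map on $c(S)$ bits. Part 2 of Theorem 5 then gives $\operatorname{cost}(S)\ge c(S)(L-O(\log n))$. So $\operatorname{cost}(S)=(1+o(1))Lc(S)$, uniformly in $S$.

Let $\Lambda=(1+o(1))L$ be the largest cost of a set with at most one element in each block. Start with $T_0=\emptyset$, and obtain $T_j$ by adding to $T_{j-1}$ the element of $B_j$ with the largest increment in $h$. Since $h(\emptyset)=0$ and $h(T_k)\le\Lambda$, the increment at some step $j$ is at most $\Lambda/k$. By submodularity,
$$h(T_{j-1}\cup B_j)\le h(T_{j-1})+k\cdot\Lambda/k\le2\Lambda.$$
The cost of this set is $(1+o(1))kL$, and the result follows. □

## 6 Conclusions

Sharing computation makes the cost of features subadditive, and pruning a fixed program makes it submodular. When the program may be chosen for each subset, every monotone subadditive function occurs, up to scaling and an arbitrarily small error. A submodular cost model is therefore an assumption about the particular features or their implementation. Without such an assumption, it is accurate to a factor of $\Theta(\sqrt n)$ and no better.

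Our features are built for the purpose, and we make no claim that features used in practice are this far from submodular. We also leave two questions open. First, the circuits in Theorem 3 use comparisons. We do not know which costs occur for polynomial or linear features, and in particular for Fourier coefficients, although Table 1 shows that exact submodularity fails for linear features. Second, Theorem 8 uses the freedom to err outside the support of the data. We do not know whether the characterization holds for Boolean circuits that must be correct on every string.
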